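# How Far Can Predictions Speed Up Laminar Convex Minimization? Tight Evaluation Bounds for Every Laminar Family

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction of an optimal solution can make discrete optimization faster. Oki and Sakaue (NeurIPS 2023) solve *laminar convex minimization* on $n$ variables in $O(n\eta)$ time from a prediction of $\ell_1$-error $\eta$, and its box-constrained case in $O(n+\eta\log n)$ time. We determine, for every laminar family, how many cost evaluations the problem requires:
$$\Theta\Big(\sum_Y \log\big(2+h(Y)\,\eta/n\big)\Big),$$
where $Y$ ranges over the sets that carry a cost and $h(Y)$ is the height of $Y$. For the worst families this is $\Theta(n\log\eta)$. Hence linear time is possible only for bounded error, and the $O(n)$ cost per unit of error cannot be reduced after linear-time initialization. The lower bound holds for randomized algorithms that know $\eta$. It is matched by a deterministic algorithm that does not know $\eta$ and uses polynomially many arithmetic operations. The algorithm also minimizes an $m$-term separable convex function exactly under any totally unimodular constraints, from a feasible start of error $\eta$, with an optimal $O(m\log(2+\eta/m))$ evaluations.

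## 1 Introduction

Warm-starting from a learned solution gives running-time bounds that depend on the quality of the prediction. Dinitz et al. [2] proved such bounds for bipartite matching, Sakaue and Oki [17] for L-convex function minimization, and Oki and Sakaue [14] for M-convex function minimization. This paper asks where such improvements must stop.

We study the main problem of [14], laminar convex minimization. Let $N=\{1,\dots,n\}$, and let $\mathcal F\subseteq 2^N$ be *laminar*: any two members are nested or disjoint. With $x(Y)=\sum_{i\in Y}x_i$, the problem is
$$\underset{x\in\mathbb Z^N}{\text{minimize}}\ \sum_{Y\in\mathcal C}f_Y(x(Y))\quad\text{subject to}\quad x(N)=R,\quad \ell_Y\le x(Y)\le u_Y\ \ (Y\in\mathcal F).\tag{1}$$
Here $\mathcal C\subseteq\mathcal F$ consists of the sets that carry a convex cost $f_Y:\mathbb R\to\mathbb R$. In **Laminar**, every set carries a cost. In **Nested**, only singletons do, and the other sets form a chain. In **Box**, there are only singletons.

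For prediction error $\eta=\|x^*-\hat x\|_1$, the bounds of [14] have the form $O(T_{\rm init}+T_{\rm loc}\,\eta)$ with $T_{\rm init}=O(n)$. A greedy step takes $T_{\rm loc}=O(\log n)$ time for Box and $T_{\rm loc}=O(n)$ time for Laminar. One might hope to close this gap with a data structure on the tree of $\mathcal F$. We show that no algorithm can close it.

**Table 1.** Bounds for error $\eta\ge2$. The lower bounds in the last column also apply to time. The upper bounds there count evaluations only.

| Problem | Time in [14] | Number of evaluations |
|---|---|---|
| Laminar, any given family | $O(n\eta)$ | $\Theta\big(\sum_{Y}\log(2+h(Y)\eta/n)\big)$ |
| Laminar, worst family | $O(n\eta)$ | $\Theta(n\log\eta)$ |
| Laminar, complete binary tree | $O(n\eta)$ | $\Theta(n\log(2+\eta/n))$ |
| Nested | $O(n\eta)$ | $\Theta(n\log(2+\eta/n))$ |
| Box | $O(n+\eta\log n)$ | $\Theta(n\log(2+\eta/n))$ |

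### 1.1 Our contribution

Our main result, Theorem 4.1, gives the number of evaluations needed for (1), up to an absolute constant, for every $\mathcal F$, $\mathcal C$ and $\eta\ge 2$. Table 1 lists special cases. The answer depends on the heights of the sets that carry costs. Sets that carry only constraints do not affect it. For example, at $\eta=n$, the complete binary tree used in the experiments of [14] needs $\Theta(n)$ evaluations, whereas a single long chain needs $\Theta(n\log n)$.

The lower bound rests on a one-dimensional example. We construct $h$ convex functions on an interval of length $L$ whose sum takes $\Omega(h\log L)$ evaluations to minimize. This holds even though the answer has only $O(\log L)$ bits and each evaluation returns an exact real number.

The upper bound comes from a general algorithm for separable convex functions on polyhedra (Section 3). It spends, up to a constant factor, one binary search per term, however the constraints couple the terms. It also gives optimal evaluation bounds for network and submodular constraints, two classes that [14] leaves for future work.

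### 1.2 Related work

Box is a selection problem on sorted lists. Its classical theory is due to Frederickson and Johnson [4] and Hochbaum [5], and Kaplan et al. [7] give an output-sensitive algorithm. The last row of Table 1 is essentially a warm-start version of those results. Algorithms for Nested and Laminar appear in [11, 19]. We know of no published lower bound for Laminar beyond those inherited from Box.

Separable convex functions are commonly minimized through piecewise-linear models [6, 9]. On a totally unimodular system with $m$ variables, the proximity-scaling method of Hochbaum and Shanthikumar [6] uses $O(m)$ grid points per variable at each scale, hence $O(m^2)$ per scale. Our algorithm uses $O(1)$ per variable and scale, amortized.

The closest result on oracle complexity is due to Dong et al. [3]. For a sum of convex terms with total support size $m$, they use $O(m\log(m/\varepsilon))$ subgradient queries to reach additive error $\varepsilon$ times the Lipschitz constant times the initial distance. They also give an $\Omega(m\log(1/\varepsilon))$ lower bound for that class. To solve (1) exactly in this way, $\varepsilon$ must resolve the gap between the two best objective values, which cannot be bounded in terms of $n$ and $\eta$. Our bound is independent of the function values and has no $\log m$ overhead.

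The finite-sum lower bounds of Woodworth and Srebro [20] use high-dimensional instances. Communication lower bounds for sums, such as [8], count bits and so do not directly bound real-valued evaluations.

Several ingredients of our proofs are familiar. The hard functions combine nested intervals, as in Nemirovski and Yudin [12], with the idea of pointer chasing [13]. The algorithm uses the monotonicity argument of Minty [10]. It raises credits until one becomes tight, as in the primal-dual method of Bar-Yehuda and Even [1].

## 2 Preliminaries

Logarithms are to base two, $[k]=\{1,\dots,k\}$, $t^+=\max\{t,0\}$, and $e_i$ is the $i$th unit vector. For a convex function $g$ on $\mathbb R$, subgradients are monotone:
$$(z-z')(p-p')\ge0\qquad\text{whenever } p\in\partial g(z),\ p'\in\partial g(z').\tag{2}$$

We also use the following optimality condition [16, Theorem 23.8]. Let $G$ be a convex function that is finite everywhere or polyhedral, and let $P$ be a polyhedron meeting its effective domain. Then $y\in P$ minimizes $G$ on $P$ if and only if there is a $p$ with
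$$p\in\partial G(y)\quad\text{and}\quad\langle p,y'-y\rangle\ge0\ \text{ for all }y'\in P.\tag{3}$$

### 2.1 Evaluation model and heights

Let $n\ge2$. We omit $\emptyset$ and $N$ from $\mathcal F$, since their costs are constant on the feasible region, and we assume that $\mathcal C$ contains all singletons. Thus $m=|\mathcal C|$ satisfies $n\le m\le 2n-2$. The number $R$ and all finite bounds in (1) are integers.

An algorithm receives $\mathcal F$, $\mathcal C$, the constraints and a prediction $\hat x\in\mathbb R^N$. An *evaluation* returns $f_Y(z)$ for a chosen $Y\in\mathcal C$ and $z\in\mathbb R$. As in [14], it takes unit time. An instance has *error at most $\eta$* if some minimizer $x^*$ satisfies $\|x^*-\hat x\|_1\le\eta$.

The *height* $h(Y)$ of $Y\in\mathcal C$ is the largest number of sets in a chain of $\mathcal C$ with top $Y$. Singletons have height one, and $h(Y)\le n$. Define
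$$\Phi(\eta)=\sum_{Y\in\mathcal C}\log\Big(2+\frac{h(Y)\,\eta}{n}\Big).$$
Note that $m\le\Phi(\eta)\le m\log(2+\eta)$.

We use one result of Oki and Sakaue.

**Proposition 2.1** ([14, Theorem 4.1 and the proof of Theorem 3.1]). *In $O(n)$ time and with no evaluations, one can compute a feasible integer point $x^\circ$ such that $\|x-x^\circ\|_1\le4\|x-\hat x\|_1$ for every feasible integer point $x$.*

The point $x^\circ$ is a feasible integer point nearest to the rounding of $\hat x$. Rounding and projecting each increase the distance to $x$ by a factor of at most two.

## 3 Warm-starting separable convex minimization with few evaluations

This section does not use laminarity. Let $P\subseteq\mathbb R^m$ be a known polyhedron that contains the starting point $0$. Let $G(y)=\sum_{j\in[m]}g_j(y_j)$, where each $g_j:\mathbb R\to\mathbb R$ is convex and is linear between consecutive integers. A *slope query* at an integer $a$ returns
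$$\Delta_j(a)=g_j(a+1)-g_j(a)\in\partial g_j(a),$$
and costs two evaluations.

**Theorem 3.1.** *Let $s_1,\dots,s_m\in\{1,2,4,\dots\}$ be given, and let $y^*$ be any minimizer of $G$ on $P$. Algorithm 1 returns a minimizer after at most*
$$\sum_{j\in[m]}\Big(3+4\log s_j+\frac{6|y_j^*|}{s_j}\Big)$$
*slope queries. It solves at most one linear program per query.*

The algorithm repeatedly minimizes a coarse model of $G$ and refines it. The difficulty is that the model's minimizer may be far from $y^*$ in most coordinates, so refining all coordinates around it would waste queries. We use the dual solution to weight the possible refinements so that, on weighted average, they lie near $y^*$.

**The model.** For each $j$ we keep a finite set $K_j\subseteq\mathbb Z$ of *knots*, at which $\Delta_j$ is known. Initially $K_j=\{-s_j,0,s_j\}$. The smallest and largest knots are the *walls*. An interval between consecutive knots is a *cell*.

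The model $\tilde g_j$ is $+\infty$ outside the walls, is continuous between them, and vanishes at $0$. On a cell $[a,b]$ it has slope
$$\Delta_j(a)\ \text{ if } b=a+1,\qquad \tfrac12\big(\Delta_j(a)+\Delta_j(b)\big)\ \text{ otherwise}.$$
This slope lies in $[\Delta_j(a),\Delta_j(b)]$, so $\tilde g_j$ is convex. Minimizing $\tilde G=\sum_j\tilde g_j$ on $P$ is a feasible, bounded linear program. Its primal and dual solutions give a pair $(y,p)$ that satisfies (3) for $\tilde G$.

**Tasks and weights.** Given $(y,p)$, call $j$ *active* in either of two cases. An active index has a task $\tau_j$ and a weight $\omega_j>0$.

- **(W)** A wall $w$ satisfies $w\,(p_j-\Delta_j(w))>0$. Set $\tau_j=(j,w)$ and $\omega_j=w\,(p_j-\Delta_j(w))$. Executing the task adds the knot $2w$.
- **(C)** A cell $I=[a,b]$ of length $|I|\ge2$ satisfies $\Delta_j(a)<p_j<\Delta_j(b)$. Set $\tau_j=(j,I)$ and $\omega_j=t_j|I|$, where $t_j=\min\{p_j-\Delta_j(a),\,\Delta_j(b)-p_j\}$. Executing the task adds the midpoint of $I$ as a knot.

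Since $\Delta_j$ is nondecreasing, at most one wall or cell qualifies. Comparing $p_j\in\partial\tilde g_j(y_j)$ with the model's slopes shows that $y_j=w$ in case (W) and $y_j\in I$ in case (C).

> **Algorithm 1: Refinement with credits**
>
> 1. Initialize the knots. Every possible task $\tau$ starts with credit $\mathrm{cr}(\tau)=0$.
> 2. Query the slope at each new knot. Compute $(y,p)$ for the current model.
> 3. If no index is active, return $y$.
> 4. Let $\theta=\min_{j\text{ active}}(1-\mathrm{cr}(\tau_j))/\omega_j$. For each active $j$, add $\theta\omega_j$ to $\mathrm{cr}(\tau_j)$.
> 5. Execute one task $\tau_j$ whose credit is $1$, and go to Step 2.

*Proof of Theorem 3.1.* **Correctness.** We claim that $p_j\in\partial g_j(y_j)$ for every inactive $j$. For such an index, $p_j$ lies weakly between the values of $\Delta_j$ at the two walls, which leaves two possibilities.

First, suppose that $\Delta_j(a)<p_j<\Delta_j(a+1)$ for a unit cell $[a,a+1]$. The model's slopes are below $p_j$ to the left of $a+1$ and above $p_j$ to its right. Hence $y_j=a+1$, and $p_j\in[\Delta_j(a),\Delta_j(a+1)]=\partial g_j(y_j)$.

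Second, suppose that $p_j=\Delta_j(k)$ for a knot $k$. If the model's slope on a cell $[a,b]$ equals $\Delta_j(a)$ or $\Delta_j(b)$, then $g_j$ itself has that slope throughout the cell. We use this as follows.

- If $y_j=k$, the claim is immediate.
- If $y_j>k$, take the cell with $k\le a<y_j\le b$. Its model slope is at most $p_j\le\Delta_j(a)$, so it equals both numbers. Thus $g_j$ has slope $p_j$ on this cell.
- If $y_j<k$, take the cell with $a\le y_j<b\le k$. Its model slope is at least $p_j\ge\Delta_j(b)$, and the same conclusion follows.

This proves the claim. When no index is active, $(y,p)$ therefore satisfies (3) for $G$, and $y$ is a minimizer.

**Charges.** Let $p^*$ satisfy (3) for $G$ and $y^*$. For the analysis only, give each task a *charge*:
$$\chi(j,w)=(y_j^*/w)^+,\qquad \chi(j,I)=2\big(1-\operatorname{dist}(y_j^*,I)/|I|\big)^+ .$$
Put $E_j=(y_j^*-y_j)(p_j^*-p_j)$. We show that
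$$E_j\ge\omega_j\big(1-\chi(\tau_j)\big)\qquad\text{for every active }j.\tag{4}$$

In case (W), we have $y_j=w$, and (2) gives
$$E_j\ge(y_j^*-w)(\Delta_j(w)-p_j)=\omega_j(1-y_j^*/w).$$
This implies (4).

In case (C), first let $y_j^*\notin I=[a,b]$. If $y_j^*>b$, then $p_j^*\ge\Delta_j(b)\ge p_j+t_j$. If $y_j^*<a$, then $p_j^*\le\Delta_j(a)\le p_j-t_j$. Either way, $E_j\ge\omega_j d$ with $d=\operatorname{dist}(y_j^*,I)/|I|$. Since $d\ge1-2(1-d)^+$, (4) holds.

Now let $y_j^*\in I$, so that (4) reads $E_j\ge-t_j|I|$. This is trivial if $y_j^*=y_j$. Otherwise, we use the fact that the model's slope on $I$ is the midpoint of $\Delta_j(a)$ and $\Delta_j(b)$.

- If $y_j^*>y_j$, then $y_j<b$, so $p_j$ is at most this midpoint and $t_j=p_j-\Delta_j(a)$. Since $y_j^*>a$, we have $p_j^*\ge\Delta_j(a)=p_j-t_j$.
- If $y_j^*<y_j$, then $y_j>a$, so $p_j$ is at least this midpoint and $t_j=\Delta_j(b)-p_j$. Since $y_j^*<b$, we have $p_j^*\le\Delta_j(b)=p_j+t_j$.

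In both cases $E_j\ge-t_j|I|$, which completes the proof of (4).

**Credits are paid for by charges.** Adding the inequalities (3) for $(y,p)$ and $(y^*,p^*)$ gives $\sum_jE_j\le0$. For inactive $j$, the claim above and (2) give $E_j\ge0$. Hence (4) yields
$$\sum_{j\text{ active}}\omega_j\big(1-\chi(\tau_j)\big)\le0.$$
Step 4 therefore preserves the inequality $\sum_\tau\mathrm{cr}(\tau)(1-\chi(\tau))\le0$. All credits lie in $[0,1]$, executed tasks have credit $1$, and no task is executed twice. At all times, then,
$$\#\{\text{executed tasks}\}\le\sum_\tau\mathrm{cr}(\tau)\le\sum_\tau\mathrm{cr}(\tau)\chi(\tau)\le\sum_\tau\chi(\tau),\tag{5}$$
where the sums range over all tasks that can arise.

**Total charge.** Fix $j$. Its walls have the form $\pm2^ks_j$ with $k\ge0$, so their charges sum to $2|y_j^*|/s_j$.

Every cell has the form $[k\lambda,(k+1)\lambda]$, with $k\in\mathbb Z$ and $\lambda$ a power of two. For fixed $\lambda$, the charges of all such intervals sum to $4$: an interval containing $y_j^*$ contributes $2$, and its two neighbors together contribute $2$. The lengths $2\le\lambda\le s_j$ thus contribute at most $4\log s_j$.

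A cell of length $\lambda>s_j$ does not touch $0$, so it avoids $(-\lambda,\lambda)$. Cells of this length contribute at most $4|y_j^*|/\lambda$. If $|y_j^*|\ge\lambda$, this follows from the bound of $4$. Otherwise, at most one of them has positive charge, namely $2|y_j^*|/\lambda$. Summing over $\lambda=2s_j,4s_j,\dots$ gives $4|y_j^*|/s_j$.

By (5), the algorithm executes at most $\sum_j(4\log s_j+6|y_j^*|/s_j)$ tasks, and so it terminates. Each task costs one query, and initialization costs $3m$. ∎

### 3.1 Evaluation bound for general integer problems

Call $P$ *box-integer* if its intersection with every box with integer endpoints is an integral polytope or is empty. Standard examples are polyhedra defined by totally unimodular systems with integer right-hand sides, and base polyhedra of integer submodular functions [18].

**Theorem 3.2.** *Let $P\ni0$ be box-integer, and let $y^*$ minimize $G$ on $P\cap\mathbb Z^m$. Given $s_1,\dots,s_m$ as above, we can find an integer minimizer with at most*
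$$\sum_{j\in[m]}\big(4+4\log s_j+6|y_j^*|/s_j\big)$$
*slope queries. In particular, given $\eta\ge\|y^*\|_1$, $O(m\log(2+\eta/m))$ evaluations suffice.*

*Proof.* For any $y\in P$, the function $G$ is affine on the integral polytope $P\cap[\lfloor y\rfloor,\lceil y\rceil]$. Some vertex of this polytope therefore has value at most $G(y)$. Hence $y^*$ minimizes $G$ on all of $P$, and Theorem 3.1 applies. For the output $y$ of Algorithm 1, we find such a vertex by querying the $m$ slopes $\Delta_j(\lfloor y_j\rfloor)$ and solving a linear program. For the last statement, let every $s_j$ be the least power of two that is at least $1+\eta/m$. ∎

The last bound is optimal already for Box, by Theorem 4.1 below.

## 4 Laminar convex minimization

We now state the main result.

**Theorem 4.1.** *Fix any $\mathcal C\subseteq\mathcal F$ as in Section 2.1.*

1. *Let $\eta\ge2$. Suppose that a randomized algorithm returns a minimizer with probability at least $2/3$ on every instance that has a unique minimizer and error at most $\eta$. Then on some such instance it makes at least $\Phi(\eta)/318$ evaluations in expectation.*
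2. *There is a deterministic algorithm that, without knowing $\eta\ge0$, solves every instance of error at most $\eta$ with at most $336\,\Phi(\eta)$ evaluations. It uses a number of arithmetic operations polynomial in $n$ and $\log(2+\eta)$. The minimizer need not be unique.*

We prove the first part in Sections 4.1 and 4.2, and the second in Section 4.3.

Table 1 follows by computing $\Phi$.

- For Box and Nested, every set in $\mathcal C$ has height one.
- A complete binary tree has at most $n2^{1-k}$ sets of height $k$, and $\log(2+k\eta/n)\le\log k+\log(2+\eta/n)$. Hence $\Phi(\eta)=\Theta(n\log(2+\eta/n))$.
- The family of singletons and proper prefixes $[k]$ has at least $\lfloor n/2\rfloor$ sets of height at least $n/2$. Hence $\Phi(\eta)=\Theta(n\log\eta)$, the largest possible order.

The last family shows that the two linear bounds of [14] for Laminar are jointly optimal.

**Corollary 4.2.** *Suppose that an algorithm solves Laminar with probability at least $2/3$ in expected time at most $T_{\rm init}+T_{\rm loc}\,\eta$, where $T_{\rm init}$ and $T_{\rm loc}$ depend only on $n$, and $1\le T_{\rm loc}\le n/2$. Then*
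$$T_{\rm init}+n=\Omega\big(n\log(n/T_{\rm loc})\big).$$
*In particular, $T_{\rm init}=O(n)$ forces $T_{\rm loc}=\Omega(n)$.*

*Proof.* Apply Theorem 4.1 to the prefix family with $\eta=n/T_{\rm loc}$. ∎

### 4.1 Hiding a minimizer among many functions via nested intervals

**Proposition 4.3.** *For all integers $h,D\ge1$, there is a distribution on convex functions $g_1,\dots,g_h:\mathbb R\to\mathbb R$ with the following properties. Their sum has a unique minimizer, which is an integer in $[-4^D,4^D]$. Any randomized algorithm that finds it with probability at least $2/3$ makes at least $hD/36$ evaluations in expectation. The probability and expectation are over both the functions and the algorithm.*

The minimizer will be a leaf of a binary tree of intervals. At each node, just one of the $h$ functions records which child to follow. An evaluation reveals information along a whole path, but it is unlikely to follow the correct path through many undecided nodes.

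*Proof.* **Construction.** A *node* is a binary string $v$ of length $|v|\le D$. It is *internal* if $|v|<D$ and a *leaf* otherwise. Let $J_\emptyset=[-4^D,4^D]$. For internal $v$, let $J_{v0}$ and $J_{v1}$ be the second and third quarters of $J_v$. A leaf has the interval $J_v=[c_v-1,c_v+1]$, and the centers $c_v$ are distinct integers.

Fix an integer $B\ge1$, and put $\Lambda=2B+2$ and $M=3B+2$. For internal $v$ and an integer $\sigma$ with $|\sigma|\le B$, let $\psi_{v,\sigma}$ be the continuous function that vanishes outside $J_v$ and has slopes
$$-\Lambda-\sigma,\qquad \sigma-1,\qquad \sigma+1,\qquad \Lambda-\sigma$$
on the four quarters of $J_v$. Such a function exists because the slopes sum to zero. For a leaf $v$, let $\psi_v(z)=\min\{|z-c_v|-1,0\}$.

Given integer *shares* $\sigma_k(v)\in[-B,B]$, for $k\in[h]$ and internal $v$, define
$$g_k(z)=M^{D+1}\operatorname{dist}(z,J_\emptyset)+\sum_{|v|<D}M^{D-|v|}\,\psi_{v,\sigma_k(v)}(z)+\sum_{|v|=D}\psi_v(z).\tag{6}$$
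These functions have three properties.

*(a) Each $g_k$ is convex.* The slope of the term of $v$ decreases only at the endpoints of $J_v$, and by at most $M^{D-|v|+1}$ at each. For $v=\emptyset$, the first term of (6) compensates for these decreases. At the three interior quarter points of $J_u$, the slope of $\psi_{u,\sigma}$ increases by
$$\Lambda+2\sigma-1\ge1,\qquad 2,\qquad \Lambda-2\sigma-1\ge1.$$
After multiplication by $M^{D-|u|}$, these increases compensate for the decreases of both children of $u$, which share the middle point.

*(b) Evaluations are local.* The value $g_k(z)$ depends only on the shares $\sigma_k(v)$ with $z\in\operatorname{int}J_v$. These nodes lie on one path from the root.

*(c) The sums of the shares select the minimizer.* Let $\beta$ be a leaf, and let $\beta^t$ be its prefix of length $t$. Suppose that
$$\sum_{k\in[h]}\sigma_k(\beta^t)=(-1)^{\beta_{t+1}}h\qquad(0\le t<D).\tag{7}$$
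Then the terms of $\beta^t$, summed over $k$, have slope zero on $J_{\beta^{t+1}}\supseteq J_\beta$. The terms of nodes that are not prefixes of $\beta$ vanish on $J_\beta$. Thus $\sum_kg_k(z)=h|z-c_\beta|+\text{const}$ on $J_\beta$. By convexity, $c_\beta$ is the unique minimizer on $\mathbb R$.

**The distribution.** Take $B=h$. For each internal $v$, draw $\kappa_v\in[h]$ and $b_v\in\{0,1\}$ uniformly, all independently. Set
$$\sigma_k(v)=\begin{cases}(-1)^{b_v}h&\text{if }k=\kappa_v,\\0&\text{otherwise.}\end{cases}$$
The leaf $\beta$ defined by $\beta_{t+1}=b_{\beta^t}$ satisfies (7).

We strengthen the oracle: a query $(k,z)$ returns $\sigma_k(v)$ for every internal $v$ with $z\in\operatorname{int}J_v$. By (b), this determines $g_k(z)$. An internal node is *closed* until a nonzero share of it has been returned, and *open* afterwards. A query *probes* $v$ if $v$ is closed just before the query and $z\in\operatorname{int}J_v$.

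Let $T$ be the number of queries, and let $X_t$ be the number of probes of $\beta^t$. We compare their expectations in two steps.

**One query probes few nodes of the correct path.** Condition on the algorithm's random choices and on all answers so far. These answers impose no condition on the bits $b_v$ of closed nodes, so those bits remain independent and uniform.

Suppose that the next query probes $u_1,u_2,\dots$, in order of increasing length. For $u_i$ to be a prefix of $\beta$, each of $b_{u_1},\dots,b_{u_{i-1}}$ must point toward $u_i$. This has probability $2^{-(i-1)}$. The query therefore probes at most two prefixes of $\beta$ in expectation. Summing over queries gives
$$\sum_{t=0}^{D-1}\mathbb E X_t\le2\,\mathbb E T.\tag{8}$$

**Each node of the correct path needs many probes.** Fix $t<D$, and let $\mathcal O$ be the event that $\beta^t$ is eventually opened. The node $\beta^t$ depends only on the bits of shorter strings, so flipping $b_{\beta^t}$ is a measure-preserving involution. Outside $\mathcal O$, the flip leaves the run unchanged but changes the minimizer. Hence
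$$\tfrac23\le\Pr[\text{success}]\le\Pr[\mathcal O]+\tfrac12(1-\Pr[\mathcal O]),$$
and $\Pr[\mathcal O]\ge1/3$.

Next, condition on the algorithm's random choices and on all bits $b_u$, which fixes $v=\beta^t$. Condition also on all $\kappa_u$ with $u\ne v$. The index $\kappa_v$ is still uniform. Until $v$ opens, all its shares are reported as zero, so the indices used in successive probes of $v$ follow a fixed sequence. The node opens within $j$ probes only if $\kappa_v$ is among the first $j$ of these indices. Thus $\Pr[\mathcal O\text{ and }X_t\le j]\le j/h$, and
$$\mathbb EX_t=\sum_{j\ge0}\Pr[X_t>j]\ge\sum_{j\ge0}\Big(\frac13-\frac jh\Big)^+\ge\frac h{18}.$$
Together with (8), this gives $\mathbb ET\ge hD/36$. ∎

### 4.2 Embedding independent instances via long-path decomposition

We now place independent copies of Proposition 4.3 along chains of $\mathcal C$. The error $\eta$ is divided among the chains in proportion to their lengths.

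*Proof of Theorem 4.1, part 1.* Let $q$ be the algorithm's largest expected number of evaluations over the finitely many instances constructed below. All of them have $\hat x=0$ and $R=0$. Costs that are not specified are zero, and bounds that are not specified are infinite.

**A linear bound.** Set $f_{\{i\}}(z)=|z|$ for all $i\ge2$. The unique minimizer is $0$. If we replace a single $f_{\{i\}}$, $i\ge 2$, by $|z-1|$, the unique minimizer becomes $e_i-e_1$, with error $2\le\eta$.

The algorithm outputs $0$ with probability at least $2/3$ on the first instance and at most $1/3$ on the second. The two runs agree unless $f_{\{i\}}$ is evaluated. So on the first instance, each $f_{\{i\}}$ with $i\ge2$ is evaluated with probability at least $1/3$. Hence
$$q\ge(n-1)/3\ge m/6.\tag{9}$$

**Decomposition into chains.** The *children* of a non-singleton $Y\in\mathcal C$ are its maximal proper subsets in $\mathcal C$. They partition $Y$. Link $Y$ to one child of height $h(Y)-1$. The links partition $\mathcal C$ into $n$ chains
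$$\{i\}=Y_{i,1}\subset\dots\subset Y_{i,h_i}\qquad(i\in N),$$
with $h(Y_{i,k})=k$ and $\sum_ih_i=m$.

Let $D_i$ be the largest integer $D\ge1$ with $4^{D+1}\le h_i\eta/n$, and let $D_i=0$ if there is none. Put $W=\sum_ih_iD_i$. Since $h_i\eta/n<4^{D_i+2}$,
$$\Phi(\eta)\le\sum_ih_i\log(2+h_i\eta/n)\le\sum_ih_i(2D_i+5)=2W+5m.\tag{10}$$

Because $N\notin\mathcal C$, at least two chains end in maximal members of $\mathcal C$. Let $r$ index a shortest such chain. The quantity $h_iD_i$ is nondecreasing in $h_i$, so $h_rD_r\le W/2$.

For $i\ne r$, let $S_i=Y_{i,h_i}$. If $S_i$ has a parent in $\mathcal C$, let $\pi(i)$ index the chain containing that parent. Otherwise, let $\pi(i)=r$. Finally, put $S_r=N$.

Then $\pi$ is the parent map of a tree on $N$ with root $r$, and $S_i$ consists of $i$ and its descendants. Moreover, each $Y_{i,k}$ is the disjoint union of $\{i\}$ and some of the sets $S_j$ with $\pi(j)=i$.

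Split the indices $i\ne r$ with $D_i\ge1$ by the parity of their depth in this tree. One of the two classes, $A$, satisfies
$$\sum_{i\in A}h_iD_i\ge W/4.$$
No member of $A$ has a child in $A$.

**The instance.** Impose $x(S_j)=0$ for every $j\notin A$. For $j=r$, this is the constraint $x(N)=0$. For $j\ne r$, it is a pair of bounds on a set of $\mathcal C$.

The map $x\mapsto(x(S_i))_{i\in N}$ is a bijection of $\mathbb Z^N$, since $x_i=x(S_i)-\sum_{j:\pi(j)=i}x(S_j)$. For $i\ne r$, it sends $e_i-e_{\pi(i)}$ to the $i$th unit vector. The feasible points are therefore exactly
$$x=\sum_{i\in A}z_i\,(e_i-e_{\pi(i)}),\qquad z\in\mathbb Z^A.$$
For $i\in A$, every child $j$ of $i$ has $x(S_j)=0$. Hence $x(Y_{i,k})=x_i=z_i$ for all $k$.

Independently for each $i\in A$, draw functions from Proposition 4.3 with $h=h_i$ and $D=D_i$, and use them as the costs of $Y_{i,1},\dots,Y_{i,h_i}$. The objective becomes
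$$\sum_{i\in A}\ \sum_{k\in[h_i]}f_{Y_{i,k}}(z_i).$$
It has a unique minimizer $x^*$, and
$$\|x^*-\hat x\|_1\le2\sum_{i\in A}4^{D_i}\le\sum_{i\in A}\frac{h_i\eta}{2n}\le\frac{m\eta}{2n}\le\eta.\tag{11}$$

Fix $i\in A$, and regard the costs on the other chains as part of the algorithm's randomness. The output coordinate $x_i$ minimizes the sum of the costs on chain $i$ with probability at least $2/3$. By Proposition 4.3, the algorithm makes at least $h_iD_i/36$ evaluations on this chain in expectation.

The chains are disjoint, so summing over $i\in A$ gives $q\ge W/144$. With (9) and (10), we obtain $\Phi(\eta)\le288q+30q=318q$. ∎

The costs in this proof have integer slopes of $O(\log n\log\eta)$ bits. Appendix A shows that $O(\log\eta)$ bits suffice against deterministic algorithms. It also gives the tight bound without predictions.

### 4.3 Matching the lower bound via height-dependent scales

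An error in $x_i$ affects every set that contains $i$. These sets have distinct heights, so scales that grow quadratically with height keep the total effect small.

*Proof of Theorem 4.1, part 2.* Compute $x^\circ$ by Proposition 2.1. Use the coordinates $y_Y=x(Y)-x^\circ(Y)$ for $Y\in\mathcal C$, and let $P$ be the image of the real vectors $x$ that satisfy the constraints of (1).

The incidence matrix of a laminar family is totally unimodular [18], and integer bounds on $y$ are integer bounds on sets of $\mathcal F$. Hence $P$ is box-integer. Since $\mathcal C$ contains the singletons, the integer points of $P$ correspond to the feasible points of (1). Let $g_Y$ be the piecewise-linear interpolation of $z\mapsto f_Y(x^\circ(Y)+z)$ at the integers.

**A given bound on the error.** For a guess $\gamma\ge1$, let $s_Y$ be the least power of two that is at least $(2+h(Y)\gamma/n)^2$. Suppose that $\gamma\ge\eta$. Let $x^*$ be a minimizer within distance $\eta$ of $\hat x$, and let $y^*$ be its image. Then
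$$\sum_{Y\in\mathcal C}\frac{|y_Y^*|}{s_Y}\le\sum_{i\in N}|x_i^*-x_i^\circ|\sum_{Y\ni i}\frac1{s_Y}\le4\eta\sum_{k\ge1}\Big(2+\frac{k\gamma}n\Big)^{-2}\le4\eta\cdot\frac n{2\gamma}\le2n.$$
Also, $\sum_Y\log s_Y\le m+2\Phi(\gamma)$. By Theorem 3.2, the number of slope queries is at most
$$8m+8\Phi(\gamma)+12n\le28\,\Phi(\gamma).$$

**Unknown error.** Let $\gamma_0=1$, and let $\gamma_{k+1}$ be the least power of two with $\Phi(\gamma_{k+1})\ge2\Phi(\gamma_k)$. Since $\Phi(2\gamma)\le\Phi(\gamma)+m$, we have $\Phi(\gamma_{k+1})\le3\Phi(\gamma_k)$.

Try these guesses in order, and abort run $k$ if it would exceed $28\,\Phi(\gamma_k)$ slope queries. Any run that finishes returns a minimizer, whatever its guess.

Let $k$ be the first index with $\gamma_k\ge\eta$. Run $k$ finishes if it is reached. Moreover, $\Phi(\gamma_k)\le3\Phi(\eta)$. For $k\ge1$, this follows from $\gamma_{k-1}<\eta$, and for $k=0$, from $\Phi(1)\le m\log3$. The budgets at least double from run to run, so the total is at most $168\,\Phi(\eta)$ slope queries, or $336\,\Phi(\eta)$ evaluations.

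**Arithmetic operations.** Each model problem is a minimum-cost flow problem on the tree of $\mathcal F\cup\{N\}$, with the leaves joined to a sink. The edge above $Y\in\mathcal C$ becomes an arc with bounds $\ell_Y,u_Y$, in series with a bundle of parallel arcs, one for each cell. The potential difference across the bundle gives $p_Y$. The final rounding step has the same form. There are $O(\Phi(\eta))$ such problems, each with $O(\Phi(\eta))$ arcs, and each can be solved in strongly polynomial time [15]. ∎

## 5 Conclusion and limitations

A prediction of error $\eta$ leaves $\Theta(\Phi(\eta))$ evaluations to be made, on every laminar family. In the worst case, the linear dependence on $\eta$ in [14] can be reduced to logarithmic in the number of evaluations, and no further. The linear-time range $\eta=O(1)$ for Laminar cannot be enlarged.

Our upper bound is optimal in evaluations, but we do not claim that its running time is optimal. It solves a flow problem between queries, so it is most useful when evaluations are expensive. We leave open whether $O(\Phi(\eta))$ total time is attainable for every family. The lower bound concerns black-box costs and does not apply to explicitly given ones, such as quadratics. It would also be interesting to know whether $O\big(\sum_Y\log(2+|x^*(Y)-\hat x(Y)|)\big)$ evaluations suffice on each individual instance.

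## A Missing details in Section 4

### A.1 Deterministic lower bound with small integer slopes

**Proposition A.1.** *For $\eta\ge2$, deterministic algorithms need $\Omega(\Phi(\eta))$ evaluations even when all costs are integer-valued on $\mathbb Z$ and have slopes of magnitude at most $2\eta^{3/2}$.*

*Proof.* Use (6) with $B=2$, so that $M=8$. The slopes have magnitude at most $2\cdot8^{D+1}$. This is at most $2\eta^{3/2}$ for the depths used in Section 4.2, which satisfy $4^{D+1}\le\eta$.

We describe an adversary for one chain. Let $\nu=\lfloor h/2\rfloor+1$. The adversary keeps a current node $v$, initially the root. The shares of the proper prefixes of $v$ are fixed, and all other shares are treated as zero.

Suppose that $v$ is internal and that a new query brings the number of queries in $\operatorname{int}J_v$ to $\nu$. Before answering, the adversary chooses a child whose interval has at most $\lfloor\nu/2\rfloor$ of these queries in its interior. At least $\lceil h/2\rceil$ indices $k$ have no answered query in $\operatorname{int}J_v$. The adversary gives these indices shares in $[-2,2]$ that sum to $h$ or $-h$, as (7) requires for the chosen child. It then moves to that child. By property (b), no earlier answer changes.

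Each move requires at least $\lceil\nu/2\rceil\ge h/4$ new queries. If the algorithm stops while $v$ is internal, then the interiors of $J_v$ and of its descendants' intervals each contain fewer than $\nu$ queries. The same assignment of shares can then make any leaf below $v$ the minimizer. A correct algorithm therefore makes at least $hD/4$ queries.

Running one such adversary on each chain $i\in A$ forces $W/16$ evaluations. The instances behind (9) also have small integer slopes, so (10) completes the proof. ∎

### A.2 The bound without predictions

**Proposition A.2.** *For instances of (1) whose constraints include $x\ge0$, with a given integer $R\ge2$ and no prediction, the deterministic and randomized evaluation complexities are both $\Theta(\Phi(R))$.*

*Proof.* For the upper bound, use $\hat x=0$, whose error is $R$.

For the lower bound, take the instances of Section 4.2 with $\eta=R$. Translate those behind (9) by $Re_1$. Translate the others by
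$$\sum_{i\in A}4^{D_i}(e_i+e_{\pi(i)})+\Big(R-2\sum_{i\in A}4^{D_i}\Big)e_r,$$
whose last coefficient is nonnegative by (11). The translated instances have $x(N)=R$, and their minimizers are nonnegative. Adding the constraint $x\ge0$ changes no minimizer, so the same proof applies. ∎
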